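\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{When the Deadbeat Strategy Is Optimal: Static State-Feedback Design with Limited Model Information for Fully-Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider static state-feedback design for networks of fully-actuated discrete-time linear subsystems with a separable quadratic cost, when a design graph prescribes which models each local designer may use. If the input gains are bounded below by $\epsilon$, the deadbeat strategy guarantees the competitive ratio $1+1/\epsilon^2$. We give a combinatorial condition that is necessary and sufficient for this ratio to be optimal. It covers all plant graphs, design graphs, and subsystem dimensions, provided that each designer knows its own model and each subcontroller measures its own state and the states entering the models known to its designer. For communication-less design, we compute the optimal ratio for every plant graph, which settles a case left open by Farokhi, Langbort, and Johansson. Finally, we associate a depth $d$ with the two graphs and show that the optimal ratio is $1+O((\sqrt{1+\epsilon^2}-\epsilon)^{4d})$. This rate is exact, up to factors depending only on $\epsilon$, under full state measurement and for subsystems of dimension at least $9(2d+1)$.
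\end{abstract}

\section{Introduction}
The parts of a power network, a supply chain, or a vehicle platoon are often modeled and tuned by different parties. Each party may be willing to disclose its model to a few others, but rarely to all. It is then important to know which disclosures improve the closed-loop performance that can be guaranteed, and by how much.

Langbort and Delvenne~\cite{LD} posed this question in terms of the competitive ratio, the worst-case quotient of the cost of a design method by the optimal cost. For fully coupled scalar subsystems with unit input gains, they showed that no communication-less method improves on the ratio $2$ of the deadbeat strategy. The work closest to ours is that of Farokhi, Langbort, and Johansson~\cite{FLJ}, whose framework we adopt. They allow any plant graph, subsystems of any dimension, and input gains bounded below by $\epsilon$. Their main result is that the deadbeat ratio $1+1/\epsilon^2$ is optimal among communication-less methods when the plant graph has no sink, and for certain graphs with sinks \cite[Theorems~3.10 and~3.20]{FLJ}. One family of graphs with sinks is left open \cite[Remark~3.23]{FLJ}. For other design graphs, they give sufficient conditions for the same lower bound, in which a designer lacks the model of a subsystem that it affects directly \cite[Theorem~4.1]{FLJ}. They do not determine what happens when these conditions fail.

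Subsequent papers changed the setting to disturbance accommodation~\cite{FLJ2}, stochastically varying parameters~\cite{FJ1}, adaptive control~\cite{FJ2}, and numerical $H_\infty$ design~\cite{FSJ}. Another line of research shows that optimal regulators of networks are nearly local \cite{Shin,Zhang}; see also~\cite{Zhou}. The decay estimates in \cite{Shin,Zhang} depend on bounds on the system matrices, whereas the competitive ratio is a supremum over arbitrarily large couplings. To our knowledge, the conditions of~\cite{FLJ} have remained the strongest ones for the original problem.

In this paper, we replace these sufficient conditions by a necessary and sufficient one. We assume that each designer knows its own model, and that each subcontroller measures its own state and the states entering the models known to its designer. The ratio $1+1/\epsilon^2$ is then optimal if and only if the graphs contain a labeled tree that we call an obstruction (Theorem~\ref{thm:main}). Obstructions need not be local. For instance, if the plant graph is weakly connected and has all self-loops, withholding a single model from a single designer, however far apart they are, already makes the deadbeat ratio optimal. In~\cite{FLJ}, this conclusion is drawn for the complete plant graph.

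We then study the optimal ratio when it is below the deadbeat ratio. For communication-less design we find it exactly, together with an undominated minimizer (Theorem~\ref{thm:less}). A new value appears in the open case of~\cite{FLJ}; it grows like $\epsilon^{-2/3}$ rather than $\epsilon^{-2}$ as $\epsilon\to0$. For general design graphs, we bound the optimal ratio in terms of a combinatorial depth, uniformly in the size of the network. We prove a lower bound of the same order for complete control graphs and sufficiently large subsystem dimensions (Theorem~\ref{thm:depth}).

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} characterizes optimality of the deadbeat ratio, Section~\ref{sec:less} treats communication-less design, and Section~\ref{sec:depth} quantifies the value of additional models. Section~\ref{sec:conc} concludes. The longer proofs of lemmas are in the appendices.

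\subsection{Notation}
The Euclidean norm is $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and $e_m$ is the $m$th unit vector. A matrix $A$ has rows $A_m$ and entries $a_{mp}$. Its sub-matrix with rows in $\cT$ is $A_\cT$, and $A_{\cT,\cS}$ keeps only the columns in $\cS$. An empty square matrix counts as invertible. If $(g,h)$ is an edge of a directed graph, then $g$ is an in-neighbor of $h$ and $h$ is an out-neighbor of $g$. This includes self-loops. A component always means a weakly connected component. We fix $\epsilon>0$ and put
\[
\kappa=1+1/\epsilon^2,\qquad \theta=\operatorname{arsinh}\epsilon,
\]
so that $\cosh\theta=\sqrt{1+\epsilon^2}$ and $e^{-\theta}=\sqrt{1+\epsilon^2}-\epsilon$.

\section{Design Problem under Limited Model Information}\label{sec:model}
We begin with a small example and then recall the framework of~\cite{FLJ}.

\subsection{Illustrative Example}
Take two scalar subsystems
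\begin{align*}
x_1(k+1)&=a_{11}x_1(k)+b_1u_1(k),\\
x_2(k+1)&=a_{21}x_1(k)+a_{22}x_2(k)+b_2u_2(k),
\end{align*}
with $b_1,b_2\ge1$. Suppose that the first designer knows both equations and the second knows only its own. The second subsystem does not affect the first, so the missing model may seem irrelevant. However, when $a_{21}$ is large, a tiny value of $x_1$ can cancel the term $a_{22}x_2$. Whether this help is affordable depends on $a_{11}$, which the second designer does not know. We shall see that the optimal competitive ratio is $2$, just as with no communication at all. If instead $a_{22}=0$ is part of the known structure, the optimal communication-less ratio is $1.0723\ldots$.

\subsection{Plant Model}
There are $q$ subsystems, of dimensions $n_1,\dots,n_q$ with sum $n$. A plant graph $G_\p$ on $\{1,\dots,q\}$, with edge set $E_\p$, is given. The set $\p$ consists of the plants $P=(A,B,x_0)$ of the form
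\[
x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x_0\in\mathbb R^n.
\]
The $(h,g)$ block of $A$ is arbitrary if $(g,h)\in E_\p$ and is zero otherwise, and $B=\diag(b_1,\dots,b_n)$ with all $b_m\ge\epsilon$. Throughout,
\[
H=B^{-1}A.
\]

We call the indices $1,\dots,n$ \emph{coordinates}. For coordinates $p$ and $m$, we write $p\to m$ if $a_{mp}$ is allowed to be nonzero. Let $\In(m)=\{p:p\to m\}$, and let $\Out(\cS)$ be the set of $m$ with $p\to m$ for some $p\in\cS$. A coordinate or a subsystem is \emph{driven} if it has an in-neighbor.

\subsection{Controller Model and Design Methods}
A controller is a static law $u(k)=Kx(k)$. Given a control graph $G_\K$ with edge set $E_\K$, the set $\K$ consists of the gains whose $(h,g)$ block is zero whenever $(g,h)\notin E_\K$.

The \emph{model} of a subsystem consists of its rows of $A$ and $B$. Given a design graph $G_\C$ with edge set $E_\C$, subsystem $h$ \emph{knows} subsystem $g$ if $(g,h)\in E_\C$. In that case we also say that each coordinate of $h$ knows each coordinate of $g$. The set $\C$ of design methods consists of the maps $(A,B)\mapsto\Gamma(A,B)\in\K$ in which the rows of each subsystem depend only on the models it knows. No continuity is required. The methods are \emph{communication-less} if $G_\C$ has only self-loops.

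\begin{assumption}\label{ass}
Throughout the paper, $G_\C$ and $G_\K$ contain all self-loops, and $E_\K\supseteq E_\p$.
\end{assumption}

\begin{definition}
The control graph is \emph{compatible} if $(f,g)\in E_\p$ and $(g,h)\in E_\C$ imply $(f,h)\in E_\K$.
\end{definition}

Compatibility lets each row of the gain be any linear combination of the rows of $A$ known to its designer. A complete control graph is compatible. In the communication-less case, compatibility follows from Assumption~\ref{ass}.

\subsection{Performance Metrics}
The closed-loop cost is $J_P(K)=\sum_{k\ge0}c(k)$, where
\[
c(k)=|x(k+1)|^2+|u(k)|^2=|x(k+1)|^2+|B^{-1}x(k+1)-Hx(k)|^2 .
\]
Identity weights and a diagonal $B$ are the normalizations of \cite[Section~2.5]{FLJ}. Let $J_P^*=\inf_{K\in\K}J_P(K)$, and let $V(x_0)$ be the optimal cost over all input sequences. The two coincide when $G_\K$ is complete.

\begin{definition}[\cite{LD,FLJ}]
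The competitive ratio of $\Gamma\in\C$ is
\[
r_\p(\Gamma)=\sup_{P\in\p}\frac{J_P(\Gamma(A,B))}{J_P^*},
\]
where $0/0=1$ and $a/0=\infty$ for $a>0$. The method $\Gamma$ is undominated if no method in $\C$ has a cost that is never larger and is smaller for some plant.
\end{definition}

For scalars $y$ and $z$, completing the square gives
\begin{equation}\label{eq:square}
y^2+\Big(\frac yb-z\Big)^2=\frac{b^2}{1+b^2}\,z^2+\Big(1+\frac1{b^2}\Big)\Big(y-\frac{b}{1+b^2}\,z\Big)^2 .
\end{equation}
The deadbeat strategy $\Gamma^\Delta(A,B)=-H$ belongs to $\C$ and has cost $|Hx_0|^2$. Hence
\begin{equation}\label{eq:basic}
c(k)\ge\frac{|Hx(k)|^2}{\kappa},\qquad \frac{|Hx_0|^2}{\kappa}\le V(x_0)\le J_P^*\le|Hx_0|^2 .
\end{equation}
This recovers the bound $r_\p(\Gamma^\Delta)\le\kappa$ of~\cite{FLJ}.

\subsection{Problem Formulation}
For given graphs, dimensions, and $\epsilon$, the optimal competitive ratio is
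\[
\rho=\inf_{\Gamma\in\C}r_\p(\Gamma)\in[1,\kappa].
\]
We ask when $\rho=\kappa$, and how large $\rho$ is otherwise.

\section{Joint Influence of the Plant and Design Graphs on Achievable Performance}\label{sec:main}
A large row of $A$ acts as a constraint on the coordinates that enter it. Several such rows can tie distant coordinates together, which motivates the next definitions.

\begin{definition}
A \emph{linkage} $(\cS,\cT)$ is an undirected tree on a nonempty set $\cS$ of coordinates, whose edges are labeled by distinct coordinates, such that $p\to t$ and $p'\to t$ whenever the edge $\{p,p'\}$ has label $t$. The set of labels is $\cT$. It may intersect $\cS$, and it is empty if $\cS$ is a singleton.
\end{definition}

A set of coordinates is \emph{matchable} if one can assign pairwise distinct in-neighbors to its elements. By the expansion of a determinant, a set is matchable exactly when the corresponding rows of $A$ are linearly independent for generic values of the free entries. If it is not matchable, these rows are always dependent~\cite{Edmonds}.

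\begin{definition}\label{def:obs}
An \emph{obstruction} consists of a linkage $(\cS,\cT)$ and coordinates $i,l\in\cS$ and $j\in\{i\}\cup\Out(\cS)$ such that $l$ does not know $j$ and the set $\cT\cup\{i,j\}$ is matchable. The case $i=l$ is allowed.
\end{definition}

The existence of an obstruction depends only on $G_\p$, $G_\C$, and the subsystem dimensions.

\begin{lemma}\label{lem:match}
If $(\cS,\cT)$ is a linkage and $m$ is driven, then $\cT\cup\{m\}$ is matchable. If $m\in\Out(\cS)$, the assigned in-neighbors can all be taken in $\cS$.
\end{lemma}
\begin{proof}
Choose $p\to m$, with $p\in\cS$ if possible. Root the tree at $p$ if $p\in\cS$, and anywhere otherwise. Assign to each label the endpoint of its edge that is farther from the root. If $m\notin\cT$, assign $p$ to $m$.
\end{proof}

\subsection{First case: graphs with an obstruction}
The following lemma extends \cite[Lemma~3.8]{FLJ} by the same argument.

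\begin{lemma}\label{lem:span}
If $\Gamma\in\C$ and $r_\p(\Gamma)<\infty$, then row $l$ of $\Gamma(A,B)$ is a linear combination of the rows $A_m$ such that $l$ knows $m$.
\end{lemma}
\begin{proof}
Replace all other rows of $A$ by zero, which does not change row $l$ of the gain. If the known rows annihilate $x_0$, the new plant has optimal cost zero. A finite ratio then requires $u(0)=0$, so row $l$ of the gain annihilates $x_0$.
\end{proof}

As in \cite{LD,FLJ}, the lower bound uses a large row hidden from one designer. Here, a linkage transmits the effect of that row to a designer who may be fully informed.

\begin{theorem}\label{thm:lower}
If there is an obstruction, then $r_\p(\Gamma)\ge1+1/\epsilon^2$ for all $\Gamma\in\C$.
\end{theorem}
\begin{proof}
Take an obstruction as in Definition~\ref{def:obs} and a method with $r_\p(\Gamma)<\infty$. Let $B=\epsilon I$ and fix $\delta\in(0,1)$. Define $\bar w$ by $\bar w_i=1$, $\bar w_p=\delta$ for $p\in\cS\setminus\{i\}$, and $\bar w_p=0$ elsewhere. For the edge $\{p,p'\}$ with label $t$, put
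\[
g_t=e_p^T/\bar w_p-e_{p'}^T/\bar w_{p'} .
\]
If $j\ne i$, choose $o\in\cS$ with $o\to j$ such that the tree path from $l$ to $o$ does not use the label $j$. When $j\in\cT$, one endpoint of the edge labeled $j$ qualifies. Below, $M\to\infty$ with $\delta$ fixed.

\emph{Step 1: the plants.} Choose an admissible $A$ with
\[
A_t=Mg_t+O(1/M)\quad(t\in\cT),\qquad A_i=O(1/M)\quad\text{if }i\notin\cT,
\]
and all other rows zero. If $j\neq i$, let $A'$ be obtained by replacing row $j$ of $A$ with an admissible row $Me_o^T+O(1/M)$. We take the $O(1/M)$ terms generic. By matchability, the rows $\cT\cup\{i\}$ of $A$ are then independent, and so are the rows $\cT\cup\{i,j\}$ of $A'$. Thus $e_i$ lies in the range of both matrices.

The rows $g_t$, restricted to the columns $\cS\setminus\{i\}$, form an invertible matrix. For large $M$, there is therefore a vector $w$ supported on $\cS$ with $w_i=1$ and $A_\cT w=0$, and $w\to\bar w$. We have $Aw=\alpha e_i$ with $\alpha=O(1/M)$. We can choose $x_0$ and a scalar $f$ so that
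\begin{equation}\label{eq:x0}
Ax_0=e_i,\qquad f\to0,\qquad fx_0\to\bar w .
\end{equation}
Indeed, if $\alpha\ne0$, take $f=\alpha$ and $x_0=w/\alpha$. If $\alpha=0$, solve $A\tilde x=e_i$ and take $f=1/(M(1+|\tilde x|))$ and $x_0=\tilde x+w/f$. Let $P=(A,B,x_0)$.

\emph{Step 2: the optimal cost.} Put $\phi=f/(1+\epsilon^2)$. The gain $(\phi I-A)/\epsilon$ belongs to $\K$ by Assumption~\ref{ass}. It gives $x(k)=\phi^kx_0$, and its cost is
\[
\frac{|\phi x_0|^2+|\phi x_0-e_i|^2/\epsilon^2}{1-\phi^2}.
\]
By \eqref{eq:x0},
\begin{equation}\label{eq:opt}
\limsup_{M\to\infty}J_P^*\le\frac1{1+\epsilon^2}+\kappa n\delta^2 .
\end{equation}

\emph{Step 3: the cost of $\Gamma$.} Let $y$ be the state $x(1)$ produced by $\Gamma$ on $P$. The cost of $\Gamma$ is at most $r_\p(\Gamma)/\epsilon^2$. By \eqref{eq:basic}, both $|y|$ and $|Ay|$ are bounded in $M$. Hence $g_ty\to0$ for all $t\in\cT$. Summing along the tree path from $l$ to $i$ gives
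\begin{equation}\label{eq:tie}
y_i-y_l/\bar w_l\to0 .
\end{equation}

We claim that $y_l\to0$. If $j=i$, all rows known to $l$, including $A_l$, annihilate $x_0$. Lemma~\ref{lem:span} then gives $y_l=0$. If $j\ne i$, choose $x_0'$ with $A'x_0'=e_i$, and let $y'$ be the state $x(1)$ produced by $\Gamma$ on $(A',B,x_0')$. Row $l$ of the gain is the same for both plants, and it is a combination of rows common to $A$ and $A'$. Since $Ax_0=A'x_0'$, we get $y_l'=y_l$. As before, $|y'|$ and $|A'y'|$ are bounded. Therefore $y_o'\to0$ and $g_ty'\to0$ for $t\in\cT\setminus\{j\}$. The path from $o$ to $l$ gives $y'_l\to0$, which proves the claim.

By \eqref{eq:tie}, $y_i\to0$. Thus the cost of $\Gamma$ on $P$ is at least
\[
u_i(0)^2=(1-y_i)^2/\epsilon^2\to1/\epsilon^2 .
\]
Compare with \eqref{eq:opt} and let $\delta\to0$.
\end{proof}

\begin{remark}
The lower bounds of \cite[Theorems~3.10 and~4.1(a)]{FLJ} come from obstructions with $\cS=\{i\}$. For these, self-loops in $G_\K$ are unnecessary, since $A\to0$ and Step~2 can use the gain $-\epsilon A/(1+\epsilon^2)$. The same applies to \cite[Theorem~4.1(b)]{FLJ} when the subsystem called $i$ there is driven. That hypothesis is needed: if $G_\p$ is a single edge between two subsystems, then $\rho=1$ in all dimensions by Theorem~\ref{thm:less} below.
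\end{remark}

\subsection{Second case: graphs with no obstruction}
The deadbeat strategy is close to its worst case only when $Hx_0$ is close to a vector that $H$ nearly annihilates. The next lemma provides a correction that helps in this situation and is bounded in all others.

\begin{lemma}\label{lem:Y}
Suppose that there is no obstruction. There are constants $C,\delta>0$, independent of the plant, and matrices $Y=Y(A,B)$ with the following properties.
\begin{enumerate}
\item[(a)] Row $l$ of $Y$ is a linear combination of the rows of $H$ known to $l$, with coefficients that depend only on these rows.
\item[(b)] $|Yx|\le C|Hx|$ and $|HYx|\le C|Hx|$ for all $x$.
\item[(c)] Let $z=Hx$. If some $y$ satisfies $|y-z|\le\delta|z|$ and $|Hy|\le\delta|z|$, then $z^TYx\ge|z|^2/(32n)$.
\end{enumerate}
\end{lemma}
\begin{proof} The construction is in Appendix~\ref{app:Y}. \end{proof}

We can now prove the main result.

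\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $G_\K$ be compatible. Then $\rho=1+1/\epsilon^2$ if and only if there is an obstruction.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives one direction. Suppose that there is no obstruction, and define
\[
\Gamma^\eta(A,B)=B^{-1}(\eta Y-A),\qquad 0<\eta\le1/(2C).
\]
This method belongs to $\C$ by Lemma~\ref{lem:Y}(a) and compatibility. All constants below are independent of the plant and of $\eta$.

Let $z=Hx_0$. The closed loop is $x(k+1)=\eta Yx(k)$. By Lemma~\ref{lem:Y}(b), $|Hx(k)|\le(\eta C)^k|z|$ and $|x(k+1)|\le(\eta C)^{k+1}|z|$. Expanding $c(0)$ and summing the other terms gives
\begin{equation}\label{eq:expand}
J_P(\Gamma^\eta(A,B))\le|z|^2-2\eta\,z^TB^{-1}Yx_0+C_1\eta^2|z|^2
\end{equation}
for some $C_1$. The cost vanishes if $z=0$, so we scale $x_0$ to have $|z|=1$.

We claim that there is $\nu>0$ such that
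\begin{equation}\label{eq:claim}
V(x_0)\le\frac1\kappa+\nu\quad\Longrightarrow\quad z^TB^{-1}Yx_0\ge\frac1{64n\epsilon}.
\end{equation}
Let $x^*$ be the state at time one on the trajectory attaining $V(x_0)$, and put $h(b)=b^2/(1+b^2)-1/\kappa$. Apply \eqref{eq:square} to $c(0)$ and \eqref{eq:basic} to $c(1)$. The hypothesis in \eqref{eq:claim} yields
\[
\sum_m h(b_m)z_m^2+\big|x^*-B(I+B^2)^{-1}z\big|^2+\frac{|Hx^*|^2}{\kappa}\le\nu .
\]
On $[\epsilon,\infty)$, the function $h(b)$ is at least a positive constant times $\min\{1,b-\epsilon\}$. The functions $\varphi(b)=1/b$ and $\varphi(b)=b/(1+b^2)$ are bounded and Lipschitz there. For both, $(\varphi(b)-\varphi(\epsilon))^2$ is therefore at most a constant times $h(b)$. With $y=(1+\epsilon^2)x^*/\epsilon$, it follows that
\[
|B^{-1}z-z/\epsilon|+|y-z|+|Hy|\le C_2\sqrt\nu ,
\]
where $C_2$ depends only on $\epsilon$. If $C_2\sqrt\nu\le\delta$, parts (b) and (c) of Lemma~\ref{lem:Y} give
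\[
z^TB^{-1}Yx_0\ge\frac1{32n\epsilon}-CC_2\sqrt\nu .
\]
This proves \eqref{eq:claim} for small $\nu$.

Fix such a $\nu$. Treating separately the plants with $V(x_0)\le1/\kappa+\nu$ and the others, we obtain from \eqref{eq:basic}, \eqref{eq:expand}, and \eqref{eq:claim} that
\[
r_\p(\Gamma^\eta)\le\max\left\{1,\ \kappa\Big(1-\frac{\eta}{32n\epsilon}+C_1\eta^2\Big),\ \frac{1+2\eta C/\epsilon+C_1\eta^2}{1/\kappa+\nu}\right\}.
\]
The right-hand side is less than $\kappa$ for small $\eta$.
\end{proof}

The criterion is particularly simple in two common situations. Call two coordinates, or two subsystems, \emph{siblings} if they have a common out-neighbor. In a shortest chain of siblings between two given ends, the members are distinct and so are the chosen common out-neighbors, since a repetition would allow a shortcut. A shortest chain of coordinates is thus a linkage.

\begin{corollary}\label{cor:loops}
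Let $G_\p$ be weakly connected and contain all self-loops. If $G_\C$ is not complete, then $\rho=1+1/\epsilon^2$ for every control graph containing $G_\p$.
\end{corollary}
\begin{proof}
Choose coordinates $l$ and $i$ such that $l$ does not know $i$. Whenever $p\to m$, the coordinates $p$ and $m$ are siblings, because $m\to m$. Some linkage therefore contains $l$ and $i$. By Lemma~\ref{lem:match}, it is an obstruction with $j=i$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{definition}
A \emph{cluster} is an equivalence class of subsystems for the equivalence relation generated by being siblings. A cluster is driven if one of its members is. Its out-neighbors are those of its members.
\end{definition}

\begin{corollary}
Let $G_\K$ be compatible and let all subsystems have dimension at least two. Then $\rho<1+1/\epsilon^2$ if and only if, in every driven cluster, each member knows all driven members and all out-neighbors of the cluster.
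\end{corollary}
\begin{proof}
In an obstruction, the subsystems meeting $\cS$ lie in one cluster, and $i$ is driven. The stated condition therefore excludes obstructions.

Suppose that the condition fails in some driven cluster. Represent each subsystem by its first coordinate, and let $l$ be a member that lacks a required model $j$. If $j$ is a driven member, a shortest chain from $l$ to $j$ gives an obstruction with $i=j$. Otherwise, choose a driven member $i$ and a member $p\to j$. Take shortest chains of subsystems from $l$ to $i$ and from $l$ to $p$. Label the first chain by first coordinates of the common out-neighbors, and the second by second coordinates. A spanning tree of their union is a linkage $(\cS,\cT)$. By Lemma~\ref{lem:match}, $\cT\cup\{j\}$ can be matched into $\cS$. Moreover, $i$ has an in-neighbor that is a second coordinate and hence is outside $\cS$. Thus $\cT\cup\{i,j\}$ is matchable. Theorem~\ref{thm:main} completes the proof.
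\end{proof}

\section{Plant Graph Influence on Communication-less Design}\label{sec:less}
We now compute $\rho$ when no models are exchanged. A component of $G_\p$ is \emph{simple} if it is a single subsystem, or if none of its subsystems has both an in-neighbor and an out-neighbor. It is a \emph{star} if it consists of a scalar subsystem with a self-loop, called the hub, and one or more other subsystems, called leaves, with an edge from the hub to each leaf and no further edges. Leaves may have any dimension.

\begin{theorem}\label{thm:less}
Let Assumption~\ref{ass} hold and let $G_\C$ have only self-loops. Let $\tau$ be the unique positive root of
\begin{equation}\label{eq:cubic}
\tau^3=\epsilon\tau^2+\epsilon^2\tau+\epsilon .
\end{equation}
\begin{enumerate}
\item[(a)] If all components of $G_\p$ are simple, then $\rho=1$.
\item[(b)] If every component is simple or a star, and at least one is a star, then
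\[
\rho=1+\frac1{3\tau^2+2\epsilon\tau}.
\]
\item[(c)] In all other cases, $\rho=1+1/\epsilon^2$.
\end{enumerate}
In cases (a) and (b), the infimum is attained by an undominated method.
\end{theorem}
\begin{proof}
\emph{Step 1: part (c).} Suppose that there is no obstruction, and consider a component that is not simple. Let $h$ be any of its subsystems with both an in-neighbor and an out-neighbor, and let $i$ be a coordinate of $h$.

If $h$ were its own only out-neighbor, connectedness would give a coordinate $l\to i$ in another subsystem. The edge $\{i,l\}$ with label $i$ would then be an obstruction with $j=i$. So $h$ has an out-neighbor $g\ne h$.

For every such $g$ and every coordinate $j$ of $g$, the set $\{i,j\}$ is not matchable; otherwise $\cS=\{i\}$ would give an obstruction. Both coordinates are driven and $i\to j$, so $\In(i)=\In(j)=\{i\}$. Hence $h$ is scalar, has a self-loop, and is the only in-neighbor of itself and of $g$. If $g$ had an out-neighbor, the same argument would give $g$ a self-loop, which is impossible. The component is therefore a star. Theorem~\ref{thm:lower} now proves (c).

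\emph{Step 2: simple components.} The cost is a sum over components. A single subsystem can use its own optimal regulator. On any other simple component, the gain $-B(I+B^2)^{-1}A$ minimizes $c(0)$ by \eqref{eq:square} and gives $c(k)=0$ for $k\ge1$, as observed in~\cite{FLJ}. These gains are admissible and attain $V$, which proves (a).

\emph{Step 3: reduction on a star.} Let the hub be $x_h(k+1)=ax_h(k)+bu_h(k)$. Put
\[
\sigma=\sum_m\frac{a_{mh}^2}{1+b_m^2},\qquad \psi(f)=f^2+\frac{(f-a)^2}{b^2},
\]
where $m$ ranges over the coordinates of the leaves. By \eqref{eq:square}, the leaves contribute at least $\sigma x_h(k)^2$ to $c(k)$. Equality holds for the local laws
\begin{equation}\label{eq:leaf}
u_m=-\frac{b_ma_{mh}}{1+b_m^2}\,x_h .
\end{equation}
What remains is a scalar linear quadratic problem, which has an optimal linear feedback. The optimal cost of the star is thus attained in $\K$ and equals $v(\sigma)x_h(0)^2$, where
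\[
v(\sigma)=\min_{|f|<1}\frac{\psi(f)+\sigma}{1-f^2}.
\]
With $v=v(0)$, we have $v+\sigma\le v(\sigma)\le a^2/b^2+\sigma$.

By Lemma~\ref{lem:span}, a method with finite ratio gives $x_h(k+1)=fx_h(k)$, where $f$ depends only on $(a,b)$ and $|f|<1$. Its cost on the star is at least $x_h(0)^2(\psi(f)+\sigma)/(1-f^2)$, with equality under \eqref{eq:leaf}. If $a=0$, then $f=0$, which is optimal for every $\sigma$. By symmetry, it remains to consider $a>0$. Then $v>0$ and
\begin{equation}\label{eq:sup}
\sup_{\sigma\ge0}\frac{\psi(f)+\sigma}{(1-f^2)v(\sigma)}=\max\left\{\frac1{1-f^2},\ \frac{\psi(f)}{v(1-f^2)}\right\}.
\end{equation}
The two terms arise from $\sigma\to\infty$ and $\sigma=0$, and the reverse inequality follows from $v(\sigma)\ge v+\sigma$.

\emph{Step 4: the best hub gain.} Let $f_*$ attain $v$, and put $\mu=1+v+b^{-2}$. The quadratic $\psi(f)-v(1-f^2)$ has a double root at $f_*$, so it equals $\mu(f-f_*)^2$. Comparing coefficients gives
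\[
f_*=\frac a{b^2\mu}>0,\qquad \mu f_*^2=\frac{v}{b^2(1+v)},\qquad a^2=b^2v+\frac v{1+v}.
\]
The first term in \eqref{eq:sup} increases strictly on $[0,1)$. The second equals $1+\mu(f_*-f)^2/(v(1-f^2))$. It decreases strictly on $(-1,f_*]$, because the derivative of $(f_*-f)/\sqrt{1-f^2}$ has the sign of $ff_*-1$. The two terms agree at the point $f_\circ\in(0,f_*)$ with $\sqrt v f_\circ=\sqrt\mu(f_*-f_\circ)$, that is,
\begin{equation}\label{eq:fo}
\frac1{f_\circ}=\sqrt{1+v}\,\Big(b+\sqrt{b^2+(1+b^2)/v}\,\Big).
\end{equation}
Hence $f_\circ$ is the unique minimizer of \eqref{eq:sup}, with value $1/(1-f_\circ^2)$.

Let $\Gamma^\circ$ use the closed-loop coefficient $f_\circ$, with the sign of $a$, at every hub. Let it use \eqref{eq:leaf} at the leaves and the gains of Step~2 elsewhere. Step~3, applied to plants supported on one star, shows that
\[
\rho=r_\p(\Gamma^\circ)=\sup_{a>0,\ b\ge\epsilon}\frac1{1-f_\circ^2}.
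\]
For each $b$, the number $v$ ranges over $(0,\infty)$ as $a$ does. For fixed $v$, the right-hand side of \eqref{eq:fo} increases with $b$, so we may take $b=\epsilon$. The substitution $t^2=\epsilon^2+(1+\epsilon^2)/v$ gives $f_\circ^{-2}=(1+t^2)(t+\epsilon)/(t-\epsilon)$, and therefore
\[
\rho=1+\sup_{t>\epsilon}\frac{t-\epsilon}{t^3+\epsilon t^2+2\epsilon}.
\]
The derivative of the fraction has the sign of $\epsilon t^2+\epsilon^2t+\epsilon-t^3$. This cubic is positive at $\epsilon$ and has exactly one positive root, by Descartes' rule. The maximum is at that root $\tau$, where the fraction equals $1/(3\tau^2+2\epsilon\tau)$.

\emph{Step 5: domination.} A method that never costs more than $\Gamma^\circ$ has a finite ratio. By uniqueness of the minimizer of \eqref{eq:sup}, it has the same hub gains. Steps~2 and~3 then show that it never costs less than $\Gamma^\circ$.
\end{proof}

\begin{remark}
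The graphs in (b) that have no isolated node belong to the family left open in \cite[Remark~3.23]{FLJ}, and every other graph in that family falls under (c). For $\epsilon=1$, we have $\tau=1.8392\ldots$, and (b) gives $\rho=1.0723\ldots$, compared with $2$ for both strategies proposed in~\cite{FLJ}. As $\epsilon\to0$, we have $\tau\sim\epsilon^{1/3}$ and $\rho\sim\epsilon^{-2/3}/3$.
\end{remark}

\section{Design Graph Influence below the Deadbeat Ratio}\label{sec:depth}
The improvement found in the proof of Theorem~\ref{thm:main} may be very small for large networks. We next show that knowledge of whole clusters gives bounds that do not depend on the size of the network.

For a cluster $\cU$, let $\bar\cU$ consist of its members and its out-neighbors. The \emph{layered graph} is the undirected graph with vertices $(\cU,k)$, where $\cU$ is a cluster and $k\ge1$. It joins $(\cU,k)$ to $(\cU',k+1)$ if $\cU'$ contains an out-neighbor of $\cU$.

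\begin{definition}
A walk in the layered graph is \emph{blind} for subsystem $h$ if
\begin{enumerate}
\item[(i)] it starts at $(\cU,1)$ for some driven cluster $\cU$;
\item[(ii)] it ends at $(\cU',1)$, where $\cU'$ is the cluster of $h$;
\item[(iii)] it visits a vertex $(\cU'',k)$ such that $h$ does not know some member of $\bar\cU''$.
\end{enumerate}
Such a walk has an even number of edges, possibly zero. The \emph{depth} $d$ is half the smallest length of a walk that is blind for some subsystem, and $d=\infty$ if there is none.
\end{definition}

For example, let $G_\p$ be the directed path $1\to\dots\to q$ without self-loops, and let each subsystem know itself and its next $D$ successors. If $q\ge D+3$, then $d=D$.

\begin{lemma}\label{lem:depth}
Let $G_\K$ be complete, let $d<\infty$, and let all subsystems have dimension at least $9(2d+1)$. Then
\[
\rho\ge1+\left(\frac{\epsilon}{4(1+2\epsilon^2)\sinh((2d+2)\theta)}\right)^2 .
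\]
\end{lemma}
\begin{proof} The plants are constructed in Appendix~\ref{app:depth}. \end{proof}

For the upper bound, we approximate an inverse by Chebyshev polynomials, as in~\cite{DMS}, and use a relaxed dynamic programming argument, as in~\cite{GR}. Truncated accelerated iterations, with exponential lower bounds, were used for limited preview of costs in \cite{LQL,LCL}. What makes the estimate below uniform over unbounded $A$ is that the iteration is preconditioned cluster by cluster.

\begin{theorem}\label{thm:depth}
Let Assumption~\ref{ass} hold and let $G_\K$ be compatible. If $d=\infty$, then $\rho=1$. If $1\le d<\infty$ and $\epsilon\cosh(2d\theta)>1$, then
\begin{equation}\label{eq:upper}
\rho\le1+\frac1{\epsilon^2\cosh^2(2d\theta)-1}.
\end{equation}
Moreover, there are $c_\epsilon,C_\epsilon>0$, depending only on $\epsilon$, such that for finite $d$
\begin{equation}\label{eq:rate}
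c_\epsilon\big(\sqrt{1+\epsilon^2}-\epsilon\big)^{4d}\le\rho-1\le C_\epsilon\big(\sqrt{1+\epsilon^2}-\epsilon\big)^{4d}.
\end{equation}
The upper bound in \eqref{eq:rate} holds in all dimensions. The lower bound holds when $G_\K$ is complete and all subsystems have dimension at least $9(2d+1)$.
\end{theorem}
\begin{proof}
Let $z=Hx_0$. The cost of a square-summable trajectory $\mathbf x=(x(k))_{k\ge1}$ is
\[
\Phi(\mathbf x)=\langle\mathbf x,(\mathbf D-\mathbf E)\mathbf x\rangle-2\langle\mathbf f,\mathbf x\rangle+|z|^2,\qquad \mathbf f=(B^{-1}z,0,0,\dots).
\]
Here $\mathbf D$ multiplies each $x(k)$ by $I+B^{-2}+H^TH$, and $\mathbf E$ is the self-adjoint operator with
\[
\langle\mathbf x,\mathbf E\mathbf x\rangle=2\sum_{k\ge1}x(k+1)^TB^{-1}Hx(k).
\]
Put $\gamma=1/\cosh\theta$. Every $y$ satisfies $|B^{-1}y|^2\le\gamma^2(|y|^2+|B^{-1}y|^2)$, so
\[
2|y^TB^{-1}Hx|\le\gamma\big(|y|^2+|B^{-1}y|^2+|Hx|^2\big).
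\]
Thus $-\gamma\mathbf D\le\mathbf E\le\gamma\mathbf D$. The operator $\mathbf R=\mathbf D^{-1}\mathbf E$ is self-adjoint for the inner product defined by $\mathbf D$, and its spectrum lies in $[-\gamma,\gamma]$. The minimizer of $\Phi$ is $\mathbf x^*=(I-\mathbf R)^{-1}\mathbf D^{-1}\mathbf f$, and
\[
\langle\mathbf x^*,(\mathbf D-\mathbf E)\mathbf x^*\rangle=|z|^2-V(x_0).
\]

Suppose that $1\le d<\infty$. With $T_{2d}$ the Chebyshev polynomial of degree $2d$, define
\[
\pi(s)=\frac{T_{2d}(s/\gamma)}{\cosh(2d\theta)},\qquad \chi(s)=\frac{1-\pi(s)}{1-s}.
\]
Since $\pi(1)=1$, the function $\chi$ is a polynomial of degree $2d-1$. Let
\[
\hat{\mathbf x}=\chi(\mathbf R)\mathbf D^{-1}\mathbf f=\mathbf x^*-\pi(\mathbf R)\mathbf x^* .
\]
On $[-\gamma,\gamma]$ we have $|\pi|\le1/\cosh(2d\theta)$. As $\mathbf D-\mathbf E=\mathbf D(I-\mathbf R)$, the spectral theorem gives
\begin{equation}\label{eq:cheb}
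\Phi(\hat{\mathbf x})-V(x_0)\le\frac{|z|^2-V(x_0)}{\cosh^2(2d\theta)}.
\end{equation}
Write the first term of $\hat{\mathbf x}$ as $Fx_0$, and define $\Gamma(A,B)=B^{-1}(F-A)$.

We check that $\Gamma\in\C$. The operator $\mathbf D$ is block diagonal with respect to the vertices of the layered graph, because an off-diagonal entry of $H^TH$ can be nonzero only for siblings. Its block at $(\cU,k)$ depends only on the models in $\bar\cU$. The blocks of $\mathbf E$ lie on edges of the layered graph and depend only on the models in the two clusters joined. The part of $\mathbf f$ at $(\cU,1)$ uses only the rows of $B^{-1}H$ belonging to $\cU$, and vanishes unless $\cU$ is driven. The rows of $F$ belonging to subsystem $h$ are therefore sums over walks of length less than $2d$ that satisfy (i) and (ii). None of these walks is blind. So these rows are combinations of rows of $A$ known to $h$, with coefficients that $h$ can compute. Compatibility gives $\Gamma\in\C$.

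We have $c(0)+V(Fx_0)\le\Phi(\hat{\mathbf x})$. Also, by \eqref{eq:basic},
\[
|z|^2-V(x_0)\le(1-1/\kappa)|z|^2\le c(0)/\epsilon^2 .
\]
Apply these facts and \eqref{eq:cheb} at each state of the closed loop to obtain
\[
\Big(1-\frac1{\epsilon^2\cosh^2(2d\theta)}\Big)c(k)\le V(x(k))-V(x(k+1)).
\]
Summing over $k$ and using $V(x_0)\le J_P^*$ proves \eqref{eq:upper}.

If $d=\infty$, the same locality argument applies to every term of the series $\mathbf x^*=\sum_{m\ge0}\mathbf R^m\mathbf D^{-1}\mathbf f$. The optimal regulator itself then defines a method in $\C$.

Finally, \eqref{eq:upper} gives the upper bound in \eqref{eq:rate} when $d\ge1$ and $\epsilon^2\cosh^2(2d\theta)\ge2$. The bound $\rho\le\kappa$ covers the finitely many remaining values of $d$. Lemma~\ref{lem:depth} gives the lower bound.
\end{proof}

\section{Conclusion}\label{sec:conc}
For fully-actuated systems, under Assumption~\ref{ass} and with a compatible control graph, we determined exactly which patterns of model information allow a competitive ratio below $1+1/\epsilon^2$. We also found the optimal communication-less ratio for every plant graph, and an exponential rate at which deeper model information brings the ratio to one. This rate is sharp for complete control graphs and large subsystem dimensions. We have not determined the sharp rate for small subsystem dimensions, nor the exact value of $\rho$ for a general design graph with no obstruction.

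\appendix

\section{Proof of Lemma~\ref{lem:Y}}\label{app:Y}
We build $Y$ as a sum of corrections, each supported on one linkage. A linkage $(\cS,\cT)$ is \emph{relevant} if $\cS$ contains a driven coordinate. A coordinate is \emph{shared} by the linkage if every element of $\cS$ knows it.

\emph{Step 1: what a relevant linkage knows.} In the absence of obstructions, every relevant linkage has two properties.
\begin{enumerate}
\item[(P1)] All elements of $\cT$ and all driven elements of $\cS$ are shared.
\item[(P2)] Suppose that $j\in\Out(\cS)$ is not shared, and let $i\in\cS$ be driven. Then $i$ and $j$ are distinct and lie outside $\cT$, the rows $\cT\cup\{i,j\}$ of $H$ are dependent, and $i$ has exactly one in-neighbor.
\end{enumerate}
For a driven $i\in\cS$, the set $\cT\cup\{i\}$ is matchable by Lemma~\ref{lem:match}. Since $\cT\subseteq\Out(\cS)$, an unshared element of this set would give an obstruction. This proves (P1).

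In (P2), property (P1) gives $j\notin\cT\cup\{i\}$. The set $\cT\cup\{i,j\}$ is not matchable, so its rows are dependent. Since $\cT\cup\{j\}$ can be matched into $\cS$, we must have $i\notin\cT$ and $\In(i)\subseteq\cS$. Suppose that $i$ had two in-neighbors. Join them by an edge labeled $i$, and delete another edge of the resulting cycle. This gives a linkage $(\cS,\cT')$ with $i\in\cT'$. Then $\cT'\cup\{i,j\}=\cT'\cup\{j\}$ is matchable, which is an obstruction. This proves (P2).

\emph{Step 2: definition of $Y$.} A rooted linkage $\lambda$ is a linkage with a chosen root $o\in\cS$. Let $N$ be the number of rooted linkages, and set
\[
\Lambda=64n^3N,\qquad \delta=\frac1{4n\Lambda},\qquad
\omega_m=\begin{cases}\Lambda&\text{if $m$ has exactly one in-neighbor,}\\ 1&\text{otherwise.}\end{cases}
\]
Suppose that $\lambda$ is relevant and $H_{\cT,\cS\setminus\{o\}}$ is invertible. There are unique vectors $w$ and $\zeta^t$, $t\in\cT$, supported on $\cS$, with
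\[
w_o=1,\quad H_\cT w=0,\qquad \zeta^t_o=0,\quad H_t\zeta^t=1,\quad H_{\cT\setminus\{t\}}\zeta^t=0 .
\]
Call such a $\lambda$ \emph{active} if each of these vectors $v$ satisfies
\begin{equation}\label{eq:active}
|v|_\infty\le1,\qquad \omega_m|H_mv|\le1\quad\text{for all shared }m .
\end{equation}
Let $\cS_1$ be the set of elements of $\cS$ with exactly one in-neighbor. For $x\in\mathbb R^n$, put $z=Hx$ and $\zeta=\sum_{t\in\cT}z_t\zeta^t$, and define
\begin{equation}\label{eq:Ylam}
Y^\lambda x=(w^Tz)\,w+\sum_{i\in\cS_1}w_i\big[(H_iw)\,\zeta-(H_i\zeta)\,w\big].
\end{equation}
Let $Y$ be the sum of $Y^\lambda$ over the active $\lambda$.

The vector $Y^\lambda x$ is supported on $\cS$, and $z_i=0$ if $i$ is not driven. By (P1), both the activity test and formula \eqref{eq:Ylam} involve only shared rows of $H$. This proves (a).

\emph{Step 3: boundedness.} By \eqref{eq:active}, we have $|w|\le\sqrt n$ and $|\zeta|\le n|z|$. For shared $m$, we also have $|H_mw|\le1/\omega_m$ and $|H_m\zeta|\le\sqrt n|z|/\omega_m$. The sum in \eqref{eq:Ylam} therefore has norm at most $2n^2|z|/\Lambda$, and
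\begin{equation}\label{eq:prog}
z^TY^\lambda x\ge(w^Tz)^2-2n^2|z|^2/\Lambda .
\end{equation}
The same estimates bound $|Y^\lambda x|$, and $|H_mY^\lambda x|$ for shared $m$, by $3n^2|z|$. If $m\notin\Out(\cS)$, then $H_mY^\lambda x=0$.

It remains to treat an unshared $j\in\Out(\cS)$. By (P2), $\cS_1$ is then the set of all driven elements of $\cS$, so that
\[
Y^\lambda x=\sum_{i\in\cS_1}w_i\big[(H_i(x-\zeta))\,w+(H_iw)\,\zeta\big].
\]
Fix $i\in\cS_1$. The rows of $H_\cT$ are independent, so by (P2) some nontrivial combination of $H_i$ and $H_j$ lies in their span. This combination annihilates $w$ and $x-\zeta$, since $H_\cT$ does. Hence
\[
(H_i(x-\zeta))(H_jw)=(H_iw)(H_j(x-\zeta)).
\]
It follows that
\[
H_jY^\lambda x=z_j\sum_{i\in\cS_1}w_i\,H_iw ,
\]
which is at most $n|z|$ in absolute value, however large $H_j$ is. Thus (b) holds with $C=3n^3N$.

\emph{Step 4: a useful active linkage.} Let $z\ne0$ and $y$ be as in (c). We use a basis of maximal volume; see~\cite{GT} for this device. Among the $2n$ row vectors $e_p^T$ and $\omega_mH_m$, choose $n$ that form a matrix $\Omega$ with the largest absolute determinant. This determinant is nonzero. The chosen rows are $\omega_tH_t$ for $t\in\cT_0$ and $e_p^T$ for $p\notin\cS_0$, where $\cS_0$ and $\cT_0$ have equal size and $H_{\cT_0,\cS_0}$ is invertible. Let $v^t$ and $w^p$ be the corresponding columns of $\Omega^{-1}$. By Cramer's rule and maximality, each such column $v$ satisfies
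\begin{equation}\label{eq:cramer}
|v|_\infty\le1,\qquad \omega_m|H_mv|\le1\quad\text{for all }m .
\end{equation}

The identity $y=\Omega^{-1}\Omega y$ reads
\[
y=\sum_{p\notin\cS_0}y_pw^p+\sum_{t\in\cT_0}\omega_t(H_ty)v^t .
\]
The second sum has norm at most $n\Lambda\delta|z|=|z|/4$. Also $z^Ty\ge(1-\delta)|z|^2\ge3|z|^2/4$ and $\sum_p|y_p|\le2\sqrt n|z|$. Consequently, there is $o\notin\cS_0$ with
\begin{equation}\label{eq:corr}
|z^Tw^o|\ge\frac{|z|}{4\sqrt n}.
\end{equation}

Since $H_{\cT_0,\cS_0}$ is invertible, there is a bijection $\mu:\cT_0\to\cS_0$ with $\mu(t)\to t$. Start from $\cS=\{o\}$ and $\cT=\emptyset$. While some $t\in\cT_0\setminus\cT$ has an in-neighbor $p\in\cS$, add the vertex $\mu(t)$ and the edge $\{p,\mu(t)\}$ with label $t$. The vertex is new because $\cS=\{o\}\cup\mu(\cT)$ at every stage.

The result is a linkage rooted at $o$, and the rows $\cT_0\setminus\cT$ of $H$ vanish on the columns $\cS$. Thus $H_{\cT_0,\cS_0}$ is block triangular, and its diagonal block $H_{\cT,\cS\setminus\{o\}}$ is invertible. Each label $t$ has at least two in-neighbors, so $\omega_t=1$. The vectors $w$ and $\zeta^t$ of Step~2 now satisfy the equations that define $w^o$ and $v^t$, and hence equal them. By \eqref{eq:corr}, $\cS$ contains a driven coordinate. By \eqref{eq:cramer}, this rooted linkage is active.

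Summing \eqref{eq:prog} over all active linkages and using \eqref{eq:corr}, we obtain
\[
z^TYx\ge\frac{|z|^2}{16n}-\frac{2n^2N|z|^2}{\Lambda}=\frac{|z|^2}{32n}.
\]
This proves (c). \qed

\section{Proof of Lemma~\ref{lem:depth}}\label{app:depth}
Let $(\cU_s,k_s)$, $0\le s\le2d$, be a shortest blind walk. Say that it is blind for subsystem $h$, which does not know $g\in\bar\cU_{s_*}$. We construct two plants that differ only in the model of $g$ and have different optimal first moves at $h$.

\emph{Step 1: every cluster on the walk has an out-neighbor.} A cluster with no out-neighbor is a single subsystem $\{f\}$. The vertex $(\{f\},1)$ is isolated. If it were on the walk, then $d=0$ and $f=h$, and the walk would not be blind. For $k\ge2$, the only possible neighbor of $(\{f\},k)$ is $(\cU,k-1)$, where $\cU$ is the cluster containing the in-neighbors of $f$. Since $f\in\bar\cU$, deleting such a visit would leave a shorter blind walk. This proves the claim. In particular, every member of every $\cU_s$ has an out-neighbor.

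\emph{Step 2: the plants.} Put
\[
\alpha=\epsilon/\sqrt2,\qquad \beta=1/\sqrt{2\kappa},\qquad \gamma=1/\cosh\theta .
\]
Let $Q$ be the symmetric tridiagonal matrix indexed by $0,\dots,2d$, with diagonal entries $1$ and off-diagonal entries $-\gamma/2$. It is positive definite. Let $\nu=(Q^{-1})_{s_*s_*}>0$. Take parameters $\delta>0$, $M>0$, and $t\in(1/\kappa,1]$.

Starting from $A=0$ and $B=\epsilon I$, we form groups $\cG_0,\dots,\cG_{2d}$ of coordinates. The elements of $\cG_s$ belong to subsystems in $\cU_s$, and each element $p$ has a weight $w_p>0$. Every coordinate chosen below is one that has not been used before.
\begin{enumerate}
\item Put a driven coordinate $i$ in $\cG_0$ with weight $\beta$. Choose $o\to i$, in no group, and set $a_{io}=\epsilon$ and $x_0=e_o$.
\item Put a coordinate $l$ of subsystem $h$ in $\cG_{2d}$ with weight $\beta$.
\item For each step of the walk, write its two indices as $s,s'$ with $k_{s'}=k_s+1$. Choose $p\to p'$, put $p$ in $\cG_s$ with weight $\delta$ and $p'$ in $\cG_{s'}$ with weight $\beta$, and set $a_{p'p}=\alpha/\delta$.
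\item Choose a coordinate $j$ of subsystem $g$. If $g\in\cU_{s_*}$, put $j$ in $\cG_{s_*}$ with weight $(\kappa\nu)^{-1/2}$, and choose $b_j\ge\epsilon$ with $1+b_j^{-2}=\kappa t$. Otherwise, leave $j$ in no group, put some $p\to j$ in $\cG_{s_*}$ with weight $\delta$, and set $a_{jp}=\sqrt{t(1+\epsilon^2)/\nu}\,/\delta$.
\item Each group now has two or three elements. Connect them by at most two chains of siblings, following shortest chains of subsystems. Two coordinates of the same subsystem are siblings by Step~1. Add the intermediate coordinates to the group with weight $\delta$. For each consecutive pair $p,p'$, choose a common out-neighbor $m$, in no group, and set $A_m=M(e_p^T/w_p-e_{p'}^T/w_{p'})$.
\end{enumerate}
For each $s$, a subsystem supplies at most three group elements in items 1--4, at most two ungrouped coordinates in these items, and at most two coordinates for each chain. Dimension $9(2d+1)$ therefore suffices. Only the model of $g$ depends on $t$. Moreover, $Hx_0=e_i$, so $0<V(x_0)\le1$.

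\emph{Step 3: the optimal first move.} Assign level $0$ to $o$ and level $k_s$ to the elements of $\cG_s$. Assign level $k_s+1$ to the ungrouped coordinates fed by $\cG_s$. Every nonzero entry of $A$ leads from one level to the next. The cost thus splits into a function of the variables $x_p(k)$ with $k$ equal to the level of $p$, and a positive definite quadratic form in all other variables. The latter vanish at the optimum, which leaves a finite strictly convex quadratic problem.

An ungrouped coordinate $m$ fed by $\cG_s$ has a zero column in $A$. By \eqref{eq:square}, minimizing over its value leaves the term $(A_mx(k_s))^2/(1+\epsilon^2)$. The rows of item~5 are therefore quadratic penalties. As $M\to\infty$, the minimizer converges to the minimizer under the constraints
\[
x_p(k_s)=w_p\xi_s\qquad(p\in\cG_s),
\]
where $\xi_0,\dots,\xi_{2d}$ are free. Under these constraints, the coordinates contribute the following terms to the cost:
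\[
\begin{array}{ll}
i: & \tfrac12\xi_0^2-2\beta\xi_0/\epsilon+1,\\[2pt]
l: & \tfrac12\xi_{2d}^2,\\[2pt]
p'\text{ in item 3}: & \tfrac12\xi_s^2+\tfrac12\xi_{s'}^2-\gamma\xi_s\xi_{s'},\\[2pt]
j: & (t/\nu)\,\xi_{s_*}^2,\\[2pt]
\text{each element of $\cG_s$ with weight $\delta$}: & \kappa\delta^2\xi_s^2 .
\end{array}
\]
As $\delta\to0$, their sum tends to $\xi^TQ_t\xi-2\beta\xi_0/\epsilon+1$, where $Q_t=Q+(t/\nu)e_{s_*}e_{s_*}^T$. The minimizer tends to $(\beta/\epsilon)Q_t^{-1}e_0$.

The three-term recurrence for tridiagonal determinants, the rank-one update formula, and the cofactor formula give
\begin{gather*}
\det Q=\Big(\frac\gamma2\Big)^{2d+1}\frac{\sinh((2d+2)\theta)}{\sinh\theta},\qquad \det Q_t=(1+t)\det Q,\\
(Q_t^{-1})_{2d,0}=\frac{(\gamma/2)^{2d}}{\det Q_t}.
\end{gather*}
Since $k_{2d}=1$, the optimal state $x_l^*(1)$ converges, as $M\to\infty$ and then $\delta\to0$, to
\begin{equation}\label{eq:move}
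\frac{\beta^2}{\epsilon}(Q_t^{-1})_{2d,0}=\frac{\epsilon}{\sqrt\kappa\,(1+t)\sinh((2d+2)\theta)} .
\end{equation}

\emph{Step 4: comparison.} The cost of any method is at least $c(0)+V(x(1))$. This is a quadratic function of $x(1)$, with minimum $V(x_0)$ at $x^*(1)$ and with quadratic part at least $I+B^{-2}$. Since $b_l=\epsilon$ and $J_P^*=V(x_0)\le1$, every $\Gamma\in\C$ satisfies
\[
r_\p(\Gamma)\ge1+\kappa\,\big(x_l(1)-x_l^*(1)\big)^2
\]
on each of our plants.

For fixed $M$ and $\delta$, the value $x_l(1)$ produced by $\Gamma$ does not depend on $t$, because $h$ does not know $g$. Compare $t=1$ with another value $t'\in(1/\kappa,1)$. On one of these two plants, $|x_l(1)-x_l^*(1)|$ is at least half the difference between the two optimal moves. Let $M\to\infty$, then $\delta\to0$, and then $t'\to1/\kappa$. Since
\[
\frac1{1+1/\kappa}-\frac12=\frac1{2(1+2\epsilon^2)},
\]
formula \eqref{eq:move} gives the stated bound. \qed

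\end{document}
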